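# Super-replication of index derivatives in time polynomial in both assets and dates, for a fixed calibration tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a path-dependent derivative on an index of $d$ stocks over $m$ dates. It is hedged with the stocks, with other index derivatives, and with calls on the individual stocks at arbitrary strikes and maturities. We assume that the stock prices are bounded, that the index moves on a finite set at a fixed distance from these bounds, and that the index payoffs have a finite-state description. The payoffs may be discontinuous. For each fixed tolerance $\alpha$, we give a deterministic algorithm whose running time is polynomial in $d$, $m$ and the rest of the input, with a degree that does not depend on $\alpha$. It finds either an arbitrage or a super-replicating strategy. The cost of the strategy equals the price of the derivative in a model that fits every index quote exactly and every stock quote within $\alpha$. No separation routine or interior-point condition is required. The dependence on $\alpha$ is doubly exponential in general. It is exponential in a power of $1/\alpha$ if each stock has bids at a bounded number of maturities, and this form of dependence is necessary under the exponential time hypothesis.

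**Keywords:** Model risk, robust hedging, index derivatives, martingale optimal transport, curse of dimensionality.

## 1 Introduction

An exotic derivative on a stock index can be hedged with options on the index and with options on its constituents. Models that fit both sets of quotes may still disagree on its price. The super-replicating and sub-replicating prices measure this disagreement.

Kahalé (2012, Theorem 3.2 and Corollary 3.1; see also Kahalé 2017) calculates these prices in polynomial time under two hypotheses. The set of super-replicating portfolios must have a polynomial-time separation routine, and the quotes must lie strictly inside the no-arbitrage region. His separation routine is a backward induction over a grid. It copes with many dates but, as his conclusion points out, its cost grows exponentially with the number of assets. Three questions follow.

1. Can model-free bounds be calculated in time polynomial in the number of assets and in the number of dates simultaneously?
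2. Can this be done for discontinuous payoffs, with an explicit hedge, and without the two hypotheses?
3. How must the running time then depend on the precision?

Earlier complexity results deal with many assets or with many dates. In a single period, upper bounds on basket calls are tractable (Hobson, Laurence and Wang 2005, d'Aspremont and El Ghaoui 2006), while general multi-asset bounds are NP-hard (Bertsimas and Popescu 2002). Neufeld, Papapantoleon and Xiang (2023) treat many assets in one period, with a mixed-integer program as separation routine. Altschuler and Boix-Adserà (2023) solve structured transport problems in time polynomial in the number of marginals, without martingale constraints. Engström, Källblad and Karlsson (2024) treat many dates for one asset. For several assets and dates, the linear programs of Eckstein, Guo, Lim and Obłój (2021) and of Che, Das, Lim and Sun (2026) use product grids of exponential size. The neural network method of Eckstein et al. has no polynomial time guarantee.

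This paper answers the three questions for derivatives on an index of bounded stocks. The index lies on a finite set away from the bounds, and the payoffs have a finite-state description. This covers the discretized forward start, barrier, lookback and Asian options and the variance and volatility swaps of Kahalé (2012). Each stock may have its own strikes and maturities, in any number. We remove both hypotheses and the exponential dependence on $d$, at the price of a tolerance $\alpha$ on the stock quotes. When some model prices the stock calls strictly inside their spreads, the tolerance can be traded for an error in the price.

The gain is not uniform. Where a separation routine exists, Kahalé's method is polynomial in the number of digits of precision, and ours is not. We prove that in our setting even a polynomial dependence on $1/\alpha$ would imply P = NP. Our constants are far too large for direct implementation.

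The algorithm averages hedges calculated for small panels of stocks. To show that little is lost, we extend the panel models to all the stocks. The difficulty is that the maturities of different stocks can interleave arbitrarily, so an error incurred at each date would accumulate. We avoid this with a Gaussian comparison that does not depend on the interleaving.

Several ingredients are borrowed. Bounded samples were used for dense optimization problems by Arora, Karger and Karpinski (1999). Stocks driven by an index factor and by independent noise appear in Jourdain and Sbai (2012). Removing Lipschitz maps one layer at a time is standard in learning theory (Bartlett and Mendelson 2002, Maurer 2016). The relaxed martingale constraints follow Guo and Obłój (2019), and the support reduction follows Koller and Megiddo (1994).

Section 2 describes the market and recalls two probabilistic results. Section 3 contains the main theorem and the algorithm. Examples and extensions follow in Sections 4 and 5. Section 6 proves the lower bound, and Section 7 concludes. Two proofs are deferred to the appendices.

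## 2 Preliminaries

### 2.1 The modelling framework

Interest rates are zero. Stock $k$, $1\le k\le d$, has price $S_i^k$ at date $i$, $0\le i\le m$. No stock exceeds a common multiple of its initial price. After rescaling, we may therefore assume that $S_i^k\in[0,1]$ and that all stocks start at the same value $s_0$. The index is
$$Z_i=\sum_{k=1}^d w_kS_i^k,$$
where the weights are positive and sum to 1. Fix $\theta\in(0,1/2]$. All data are rational.

**Definition 2.1.** *A state graph is a finite directed graph with layers $0,\dots,m$ and a single node in layer 0. Edges go from one layer to the next, and every node outside layer $m$ has a successor. Each node carries a value in $[\theta,1-\theta]$. The first node carries $s_0$, and the successors of any node carry distinct values. A walk is a path from layer 0 to layer $m$.*

Given a state graph, $\Omega$ is the set of price paths in $[0,1]^{dm}$ along which the index takes the values of some walk. This walk is unique. The individual stocks are not confined to a grid. An *index derivative* is specified by a label on each edge, and pays the sum of the labels along the walk.

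We identify a *quote* with the profit made by trading on it. An ask $a$ for a derivative $\phi$ is the function $q=\phi-a$, and a bid $b$ is $q=b-\phi$. A price without spread counts as two quotes. There are finitely many quotes, of two kinds:

- In an *index quote*, $\phi$ is an index derivative.
- In a *stock quote*, $\phi=(S_i^k-K)^+$ with $1\le i\le m$, and both $K$ and the quoted price belong to $[0,1]$.

A *gains function* is a sum $g=\sum_{i,k}\xi_i^k(S_i^k-S_{i-1}^k)$, where $\xi_i^k$ depends on the prices up to date $i-1$. A *strategy of cost $\gamma$* pays
$$\gamma+\sum_q\lambda_q\,q+g,\qquad \lambda_q\ge0.$$
It *super-replicates* $\psi$ if this payoff is at least $\psi$ on $\Omega$. We write $\pi_{\sup}$ for the infimum of the costs of such strategies. A *dominating strategy* costs 0 and pays at least 1 on $\Omega$.

**Definition 2.2.** *A risk-neutral probability is a finitely supported probability $P$ on $\Omega$ under which the price vector is a martingale. For real $\alpha$, it is $\alpha$-calibrated if $E_P(q)\le0$ for every index quote and $E_P(q)\le\alpha$ for every stock quote. It is calibrated if it is $0$-calibrated.*

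If $P$ is calibrated, then $E_P(\psi)\le\pi_{\sup}$.

### 2.2 Two probabilistic results

**Theorem 2.1** (Sudakov–Fernique; see Vershynin 2018, Theorem 7.2.11). *Let $(A_t)$ and $(B_t)$ be centered Gaussian vectors with $E(A_s-A_t)^2\le E(B_s-B_t)^2$ for all $s,t$. Then $E\max_tA_t\le E\max_tB_t$.*

A class $\mathcal H$ of real functions *$\tau$-shatters* points $x_1,\dots,x_s$ if there are numbers $r_1,\dots,r_s$ with the following property. For every choice of signs $\varepsilon_j$, some $f\in\mathcal H$ satisfies $\varepsilon_j(f(x_j)-r_j)\ge\tau$ for all $j$.

**Theorem 2.2** (Alon, Ben-David, Cesa-Bianchi and Haussler 1997; see Anthony and Bartlett 1999, Theorem 12.8). *Let $\mathcal H$ be a class of functions from a set of $p$ points to $[-2,2]$, and let $0<\tau\le1/2$ and $s\ge1$. If $\mathcal H$ $\tau$-shatters no more than $s$ points, then it can be covered by $\exp(O(s\ln^2(p/\tau)))$ balls of radius $4\tau$ in the supremum norm.*

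All constants hidden in $O(\cdot)$ in this paper are absolute.

## 3 Calculation of the super-replicating price

### 3.1 The main result

Let $\psi$ be an index derivative and $0<\alpha\le1$. Denote by $N$ the bit size of the input, which consists of the weights, the labelled state graph, the quotes and the parameters. Let $\kappa_0$ be the largest number of distinct maturities at which a single stock has bids. Set
$$\kappa=\min(\kappa_0,36/\alpha^2),\qquad F=\exp\Big(\big(2/(\alpha\theta)\big)^{C(\kappa+1)}\Big),\tag{3.1}$$
where $C$ is a sufficiently large absolute constant. Thus $F$ is bounded in terms of $\alpha$ and $\theta$ alone.

**Theorem 3.1.** *In the framework of Section 2.1, there is a deterministic algorithm with running time $F\cdot N^{O(1)}$ that outputs one of the following:*

1. *a dominating strategy;*
2. *a strategy that super-replicates $\psi$, of cost $\gamma$, and the law of the index under an $\alpha$-calibrated probability $P$ such that $E_P(\psi)=\gamma$.*

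In the second case, $\gamma$ lies between $\pi_{\sup}$ and the super-replicating price obtained when every stock quote is worsened by $\alpha$. The law of the index is output as a mixture of Markov chains. The joint law of the stocks under $P$ is shown to exist, but is not output.

The next result assumes the interior condition of Kahalé (2012, Theorem 5.1), for the stock quotes only. Let $\Delta$ be the difference between the largest and the smallest expectation of $\psi$ over martingale laws of the index on the state graph that respect the index quotes.

**Corollary 3.1.** *Suppose also that a $(-\delta)$-calibrated probability exists for a given $\delta\in(0,1]$, and let $0<\epsilon\le1$. In the time given by Theorem 3.1 for $\alpha=\epsilon\delta/2$, we can calculate a super-replicating strategy of cost $\gamma^*$ and the value $E_P(\psi)$ for a calibrated probability $P$, with*
$$E_P(\psi)\le\pi_{\sup}\le\gamma^*\le E_P(\psi)+\epsilon\Delta.$$

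*Proof.* Let $P_0$ be $(-\delta)$-calibrated. Replace each stock quote $q$ by $q+\alpha$. The probability $P_0$ is calibrated to the new quotes. Hence the new prices lie in $[0,1]$, and there is no dominating strategy.

Theorem 3.1 gives a strategy of cost $\gamma=E_P(\psi)$ for the new quotes, where $P$ is calibrated to the original ones. Let $\Lambda$ be the sum of its positions in stock quotes. At the original prices it costs $\gamma^*=\gamma+\alpha\Lambda$. Taking expectations under $P_0$ gives $E_{P_0}(\psi)\le\gamma-(\delta-\alpha)\Lambda$. Thus $\alpha\Lambda\le\alpha\Delta/(\delta-\alpha)\le\epsilon\Delta$. □

**Remark 3.1.** Asks do not enter $\kappa$. If the stock calls may only be bought, then $\kappa=0$, and $F$ is singly exponential whatever the number of maturities.

**Remark 3.2.** Both results apply to sub-replication, by changing the sign of $\psi$.

### 3.2 Reduction to small panels

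We first simplify the stock quotes. Let $p=\lceil4/\alpha\rceil$. Round the strike and price of each ask up, and those of each bid down, to multiples of $1/p$. The rounded version $\bar q$ of a quote $q$ satisfies
$$\bar q\le q\le\bar q+\alpha/2.\tag{3.2}$$

A *slot* consists of a side (bid or ask), a rounded strike and a rounded price. There are $J=2(p+1)^2$ slots. For each stock, keep the rounded quote of latest maturity in each non-empty ask slot, and that of earliest maturity in each non-empty bid slot. Since $(p+1)^2\le36/\alpha^2$, the kept bids of a stock have at most $\kappa$ maturities.

For a martingale $S$ with values in $[0,1]$, let $e_k(S)$ be the maximum of 0 and of $E\,\bar q(S)$ over the kept quotes $\bar q$ of stock $k$. Expected call payoffs increase with maturity, so
$$E\,q(S)\le e_k(S)+\alpha/2\quad\text{for every quote $q$ of stock $k$.}\tag{3.3}$$

Set $\eta=2^{-14}\alpha^3\theta^2$. A stock is *heavy* if $w_k>\eta^2$, and *light* otherwise. Let $W$ be the total weight of the light stocks.

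A *panel* is a sequence $\sigma=(k_1,\dots,k_n)$ of light stocks. Its *members* are the heavy stocks, with their own weights, and the $n$ entries, each with weight $W/n$. Repeated entries count as distinct members. Let $Z^\sigma(x)$ be the weighted sum of the prices $x$ of the members. If $W=0$, we use a single panel with no entries, and Proposition 3.1 below is trivial.

A good panel must resemble the whole index in the way its stocks can follow a common source of randomness. The following definitions make this precise.

A *tree* $\mathbb F$ is a finite probability space with a filtration $\mathcal F_0,\dots,\mathcal F_m$, where $\mathcal F_0$ is trivial and $\mathcal F_m$ contains all events. In an *extension* of $\mathbb F$, at each date $i\ge1$ we first draw the atom of $\mathcal F_i$ with its original conditional probability. We then draw a finite-valued mark, whose law may depend on everything drawn so far. Martingales of $\mathbb F$ remain martingales in an extension. A *response* is a martingale on an extension that starts at $s_0$ and stays in $[0,1]$.

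Responses can be mixed, by including in the first mark an independent choice between them. They can also be placed on one extension, by drawing their marks independently, each from the history of the tree and its own earlier marks. They then remain martingales and are conditionally independent given $\mathcal F_m$.

For a random variable $y$ on $\mathbb F$ with $|y|\le1$, define
$$u_k(\mathbb F,y)=\sup_S\big(E(yS_m)-e_k(S)\big),$$
where $S$ ranges over responses. Let
$$D(\sigma)=\sup_{\mathbb F,y}\Big(\frac Wn\sum_{j=1}^nu_{k_j}(\mathbb F,y)-\sum_{k\text{ light}}w_ku_k(\mathbb F,y)\Big).$$

**Proposition 3.1.** *For some integer $n$ with $\max(J,\eta^{-2})\le n\le(2/(\alpha\theta))^{O(\kappa+1)}$, we can calculate in time $2^{n^{O(1)}}N^{O(1)}$ a list of panels with positive probabilities $\nu_\sigma$ such that:*

1. *every light stock occurs in some panel;*
2. *$\sum_\sigma\nu_\sigma\,|Z^\sigma(x)-\sum_kw_kx_k|\le\eta$ for all $x\in[0,1]^d$;*
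3. *$\sum_\sigma\nu_\sigma D(\sigma)\le\eta$.*

The proof is in Appendix A. The essential point is that the bound on $n$ involves neither $d$ nor $m$.

### 3.3 Super-replication as a linear program

Fix a panel $\sigma$ in the list. It has at most $2n$ members. Its *panel dates* are $0$, $m$ and the maturities of the kept quotes of its members. At most $3nJ$ of them are positive. Let $h=1/\lceil6nJ/(\theta\eta)\rceil$.

We enlarge the state graph. A node at date $i$ is a triple $(v,v',x)$. Here $v$ is the current node of the state graph, and $v'$ is the node visited at the last panel date $s\le i$. The vector $x$ lists the prices of the members at date $s$. These prices equal $s_0$ if $s=0$, and are multiples of $h$ in $[0,1]$ otherwise.

Consider an edge $(v,v'')$ of the state graph. If $i+1$ is not a panel date, it gives an edge from $(v,v',x)$ to $(v'',v',x)$. Otherwise it gives an edge to $(v'',v'',x')$ for every grid vector $x'$. Along a walk in this graph, write $Z_i$ for the index value and $Y_s=(Y_s^j)$ for the members' prices at a panel date $s$.

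Let $\mathcal G_\sigma$ consist of the following functions of the walk, where $1_a$ indicates that it visits node $a$:

- (a) $\pm1_a\,(Z_{i+1}-Z_i)$, for each node $a$ at a date $i<m$;
- (b) $1_a\big(\pm(Y^j_{s'}-Y^j_s)-h\big)$, for consecutive panel dates $s<s'$, each node $a$ at date $s$ and each member $j$;
- (c) the index quotes;
- (d) $\bar q(Y^j)-h$, for each member $j$ and each of its kept quotes $\bar q$.

Also let $g_\sigma=|Z_m-Z^\sigma(Y_m)|-h-\eta$.

All these functions are sums of edge labels. For (b), this holds because the node at date $s'-1$ records the node at date $s$. Their expectations are therefore linear in the probabilities of the edges, which form a unit flow. Conversely, a unit flow defines a Markov chain with these edge probabilities. We denote its expectation by $E_\sigma$.

Our linear program has one unit flow for each panel:
$$\max\sum_\sigma\nu_\sigma E_\sigma(\psi)\quad\text{subject to}\quad E_\sigma(f)\le0\ \ \text{for all }\sigma\text{ and }f\in\mathcal G_\sigma,\qquad\sum_\sigma\nu_\sigma E_\sigma(g_\sigma)\le0.\tag{3.4}$$

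**Proposition 3.2.** *For every feasible solution of (3.4), there is an $\alpha$-calibrated probability under which the law of the index is the $\nu$-mixture of its laws under the Markov chains.*

The proof is in Appendix B.

*Proof of Theorem 3.1.* Program (3.4) has size $2^{n^{O(1)}}N^{O(1)}$. It can therefore be solved exactly, together with its dual, in time $F\cdot N^{O(1)}$.

A price path in $\Omega$ defines a walk in each enlarged graph, by rounding the members' prices down at the positive panel dates. The node at date $i$ depends only on the prices up to that date. On these walks:

- a function of type (a) is a gains function;
- a function of type (b) is at most the gain from holding $\pm1_a$ shares of the member between $s$ and $s'$;
- a function of type (c) is a quote;
- a function of type (d) is at most a stock quote, by (3.2).

Moreover $\sum_\sigma\nu_\sigma g_\sigma\le0$, by part 2 of Proposition 3.1.

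Suppose that (3.4) is feasible, with value $\gamma$. Linear programming duality gives non-negative multipliers with
$$\gamma=\sum_\sigma\max_{\text{walks}}\Big(\nu_\sigma\psi-\sum_{f\in\mathcal G_\sigma}\lambda_ff-\lambda_0\nu_\sigma g_\sigma\Big).$$
Evaluating on the walks defined by a price path yields $\psi\le\gamma+\sum_\sigma\sum_f\lambda_ff$ on $\Omega$. Replacing each $f$ by the trade that bounds it gives an explicit super-replicating strategy of cost $\gamma$. Proposition 3.2, applied to an optimal solution, gives $P$.

If (3.4) is infeasible, Farkas' lemma gives multipliers for which the same sum, with $\psi$ replaced by 0, is at most $-1$. The same substitution then gives a dominating strategy. □

## 4 Examples

Let the index range over a set of $G$ values in $[\theta,1-\theta]$ that contains $s_0$. European options on the index are index derivatives on any state graph, so any number of them may be quoted. Irrational labels are replaced by rational approximations. The graphs below do not depend on $d$, whereas a product grid for the stocks has at least $2^d$ points.

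### 4.1 Variance swaps and cliquets

For $\psi=\sum_iH(Z_{i-1},Z_i)$, a node records the current index value and the edge labels are the values of $H$. There are $O(mG^2)$ edges. This covers variance swaps, corridor variance swaps and cliquets.

### 4.2 Barrier, lookback and forward start options

A node records one more quantity: whether a barrier has been hit, the running maximum, or the value at the start date. There are $O(mG^3)$ edges. The discontinuity of a barrier causes no error, because Proposition 3.2 preserves the law of the index exactly.

### 4.3 Asian options and volatility swaps

On an arithmetic grid, the running sum takes $O(mG)$ values at each date, so an Asian option needs $O(m^2G^3)$ edges. On a geometric grid, the sum of squared log-returns takes $O(mG^2)$ values, so a volatility swap needs $O(m^2G^4)$ edges.

### 4.4 Consistency of index and stock quotes

Take $\psi=0$. The algorithm either finds an arbitrage among the index and stock options, or proves that an $\alpha$-calibrated model exists.

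## 5 Extensions

### 5.1 Several indices

Suppose the stocks are divided into $r$ disjoint groups, each with its own initial value, weights and index. The nodes of the state graph now carry vectors in $[\theta,1-\theta]^r$. A group may consist of a single stock. Theorem 3.1 and Corollary 3.1 still hold, with $2/(\alpha\theta)$ replaced by $2r/(\alpha\theta)$ in (3.1).

To see this, apply Proposition 3.1 to each group. Couple the $r$ distributions through a common uniform variable, so that the number of $r$-tuples of panels is at most the total number of panels. For each tuple, build the enlarged graph from all its members. Impose (a) for each index, and the last constraint of (3.4) for each group. The hedge is obtained as before. In Appendix B, choose the responses for each group on the same tree, place them all on one extension, and perform Steps 3 and 4 group by group.

### 5.2 Removing the grid for Lipschitz payoffs

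Let $\Omega=[0,1]^{dm}$ and $s_0\in[\theta,1-\theta]$. Suppose that $\psi$ and the index quotes are 1-Lipschitz functions of the index path in the supremum norm. Let $h'=1/\lceil m/\eta\rceil$. Assume that their restrictions to paths on the multiples of $h'$ are given as index derivatives, on a graph with values in $[0,1]$ whose walks are all such paths from $s_0$. For an Asian or lookback option hedged with calls, this graph has size polynomial in $m/\eta$.

In time $F\cdot N^{O(1)}$ we then obtain either a dominating strategy or a strategy that super-replicates $\psi$ on the whole cube. In the second case its cost is at most $E_P(\psi)+\alpha$, for a risk-neutral $P$ with $E_P(q)\le\alpha$ for every quote.

Indeed, round the index down as well. Replace (a) by $1_a(\pm(Z_{i+1}-Z_i)-h')$, and subtract $h'$ from (c) and from $g_\sigma$. Duality gives a hedge whose cost is the value of the program plus $h'$.

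Steps 1 to 3 of Appendix B now give stocks with $e_k\le\alpha/4$ whose index $I$ satisfies $E|I_m-Z_m|\le45\eta/\alpha$. The process $Z$ stays within $mh'\le\eta$ of the martingale with terminal value $Z_m$. By Doob's $L^2$ inequality,
$$E\max_i|I_i-Z_i|\le\eta+2\sqrt{45\eta/\alpha}\le\alpha/2.$$
The claim follows from the Lipschitz property and (3.3).

## 6 The dependence on the tolerance

**Theorem 6.1.** *For a double-no-touch index option paying 0 or 1, it is NP-hard to distinguish $\pi_{\sup}\ge1/2$ from $\pi_{\sup}\le1/4$. This holds with equal weights, $\theta=1/8$, no index quotes and at most eight maturities per stock. It holds even if a $(-\delta)$-calibrated probability exists for $\delta=c\,d^{-4}$, where $c>0$ is a small absolute constant.*

*Proof.* We reduce from exact cover by 3-sets, in the case where there are $n$ elements and $n$ sets and each element lies in exactly three sets. This problem is NP-complete (Gonzalez 1985). Name the elements $2,\dots,m$, with $m=n+1$. Measure stock prices in units of $1/48$.

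There are $d=3n$ stocks, all starting at 12. Define a reference model $P_0$ as follows, with independent random choices.

- Each set has a *set stock*, which moves at date 1 to 0 or 24 with equal probabilities. At 0 it stays put. Otherwise it *survives*, and at each of the three dates in the set it moves by $+1$ with probability $2/3$ and by $-2$ with probability $1/3$.
- Each set stock has a *twin*, which makes the opposite move at date 1 and never moves again.
- Each element $i$ has an *element stock*, which moves only at date $i$, by $-1$ with probability $2/3$ and by $+2$ with probability $1/3$.

The state graph allows all index values in $[6,42]$ that are multiples of $1/d$. The option pays 1 if the index equals 12 at every date.

Each stock is quoted at maturities $1$ and $m$, and at $i-1$ and $i$ for every date $i\ge2$ at which it can move. The strikes are all the multiples of $1/2$ in $[0,48]$. In the original units, the ask is the price under $P_0$ plus $\delta$. The bid is that price minus $\delta$, and is omitted if negative. Thus $P_0$ is $(-\delta)$-calibrated.

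Suppose an exact cover exists. With probability $1/2$, let the survivors be the sets of the cover, and let each element stock move opposite to the unique survivor that moves on its date. Otherwise, let the survivors be the remaining sets, with independent moves. This model is risk-neutral and gives each stock the same law as $P_0$. The index is constant with probability at least $1/2$, so $\pi_{\sup}\ge1/2$.

Suppose now that there is no exact cover, and let $P$ be calibrated. Consider a continuous piecewise affine function with slopes $O(1)$ and breakpoints at multiples of $1/2$. It is a constant plus a combination of quoted calls. At a quoted maturity, its expectations under $P$ and $P_0$ therefore differ by $O(\delta)$. This gives three estimates under $P$ for each stock $S$.

1. At a quoted maturity, the expected distance from $S_i$ to its support under $P_0$ is $O(\delta)$.
2. Let $s<t$ be consecutive quoted maturities between which $S$ does not move under $P_0$. The linear interpolation of $x^2$ at the integers differs from $x^2$ by at most the distance from $x$ to the integers. Hence $E(S_i-S_s)^2\le ES_t^2-ES_s^2=O(\delta)$ for $s\le i\le t$.
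3. If $S$ is a set stock that can move at date $i\ge2$, the non-negative variable
$$(1-S_i)^+-(1-S_{i-1})^++1_{S_{i-1}<1}(S_i-S_{i-1})$$
has expectation $O(\delta)$. It is at least $1/2$ when one of $S_{i-1},S_i$ is at most $1/2$ and the other is at least $3/2$.

By Markov's inequality and a union bound, the following statements hold with probability $1-O(\delta d^4)$. This probability is at least $3/4$ for small $c$.

- Every price is within $1/(4d)$ of an integer in its support under $P_0$.
- This integer changes only at dates when the stock can move under $P_0$.
- For a set stock, it is zero at all dates $i\ge1$ or at none. In the latter case we call the stock a survivor.

If in addition $\psi=1$, these integers sum to $12d$ at each date. At date $i\ge2$, each survivor containing $i$ changes by $1$ modulo 3, and the element stock changes by $-1$ modulo 3. The number of survivors containing $i$ is thus congruent to 1 modulo 3. It is at most 3, so it equals 1. The survivors would then form an exact cover.

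Hence $E_P(\psi)\le1/4$ for every calibrated $P$. Letting $\epsilon\to0$ in Corollary 3.1 gives $\pi_{\sup}\le1/4$. □

Corollary 3.1 with $\epsilon=1/5$ distinguishes the two cases, using $\alpha$ of order $d^{-4}$. Thus $F$ cannot be replaced by a polynomial in $1/\alpha$ unless P = NP.

The exponential time hypothesis (Impagliazzo and Paturi 2001) states that 3-SAT requires time exponential in the number of variables. Under it, $F$ cannot be replaced by $\exp(\alpha^{-c'})$ for some constant $c'>0$, even when $\theta=1/8$ and $\kappa_0\le8$. In that case (3.1) is optimal up to the power of $1/\alpha$.

## 7 Conclusion

For finite-state derivatives on an index of bounded stocks, and for fixed $\alpha$ and $\theta$, super-replication up to a tolerance $\alpha$ on the stock quotes takes time polynomial in the numbers of stocks, dates, quotes and states. The hedge holds on every path of the market, and the model that attains its cost fits the index quotes exactly. The dependence on the tolerance is exponential in a power of $1/\alpha$ when each stock has boundedly many bid maturities, and this is unavoidable under the exponential time hypothesis. We do not know whether the doubly exponential bound is necessary in general.

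## A Proof of Proposition 3.1

### A.1 A recursion for $u_k$

Fix a stock $k$. Let $\bar q_1,\dots,\bar q_J$ be its kept quotes, with $\bar q_s=0$ for an empty slot. Let $\mathcal B=\{b\in\mathbb R_+^J:\sum_sb_s\le1\}$, and define
$$u_{k,b}(\mathbb F,y)=\sup_SE\Big(yS_m-\sum_sb_s\bar q_s(S)\Big)\in[-2,2].$$
Since responses can be mixed, the vectors formed by $E(yS_m)$ and the $E\bar q_s(S)$ make up a bounded convex set. The minimax theorem and the bound $|\bar q_s|\le1$ give
$$u_k=\min_{b\in\mathcal B}u_{k,b},\qquad|u_{k,b}-u_{k,b'}|\le\|b-b'\|_1.\tag{A.1}$$

Let $0=t_0<\dots<t_\ell=m$ consist of $0$, $m$ and the kept maturities. Write
$$-\sum_sb_s\bar q_s(S)=c+\sum_{j=1}^\ell f_j(S_{t_j}),\qquad f_j(0)=0.$$
The Lipschitz constants of the $f_j$ sum to at most 1. If no kept bid matures at $t_j$, then $f_j$ is concave.

We describe a concave function by the law of its slope. Let $\rho$ be a compactly supported probability on $\mathbb R$, and let $r_\rho$ be the non-increasing function on $(0,1)$ with law $\rho$. Set
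$$U_\rho(x)=\int_0^xr_\rho(v)\,dv,\qquad C_\rho(\xi)=\max_{0\le x\le1}\big(U_\rho(x)-\xi x\big)=\int(z-\xi)^+\,d\rho(z).$$
Then $U_\rho(x)=\inf_\xi(\xi x+C_\rho(\xi))$.

For a Lipschitz function $f$ with $f(0)=0$, define $T_f\rho$ by requiring $U_{T_f\rho}$ to be the concave envelope of $U_\rho+f$ on $[0,1]$. The formulas above imply
$$\|C_{T_f\rho}-C_{T_f\rho'}\|_\infty\le\|U_\rho-U_{\rho'}\|_\infty\le\|C_\rho-C_{\rho'}\|_\infty.\tag{A.2}$$

**Lemma A.1.** *Let $\rho_\ell$ be the point mass at $y$, and let $\rho_{j-1}=E(T_{f_j}\rho_j\mid\mathcal F_{t_{j-1}})$, the expectation being a mixture of laws. Then $u_{k,b}(\mathbb F,y)=c+U_{\rho_0}(s_0)$.*

*Proof.* Fix an atom of $\mathcal F_{t_{j-1}}$. Let $p_a$ be the conditional probabilities of the atoms $a$ of $\mathcal F_{t_j}$ inside it, and let $U_a$ be the function $U_{T_{f_j}\rho_j}$ on $a$. Define
$$H(x)=\max\Big\{\sum_ap_aU_a(x_a):\ x_a\in[0,1],\ \sum_ap_ax_a=x\Big\}.$$
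This function is concave and upper semicontinuous, and $\max_x(H(x)-\xi x)=C_{\rho_{j-1}}(\xi)$. Hence $H=U_{\rho_{j-1}}$.

Given the history of an extension up to $t_{j-1}$, the atoms $a$ still have probabilities $p_a$. By Jensen's inequality, for any response the conditional expectation of $(U_{\rho_j}+f_j)(S_{t_j})$ is at most $U_{\rho_{j-1}}(S_{t_{j-1}})$. Iterating gives $u_{k,b}\le c+U_{\rho_0}(s_0)$.

For the converse, choose maximizers $x_a$ for $x=S_{t_{j-1}}$. On atom $a$, draw $S_{t_j}$ as a mark, from a law with mean $x_a$ on at most two points that attains the concave envelope. At the other dates, define $S$ as the conditional expectation of $S_m$. This response gives equality at every step. □

### A.2 A Gaussian bound that does not depend on the dates

Call a function $v(\mathbb F,y)$ an *$L$-chain* if $v=V_s$, where
$$V_0=y,\qquad V_j=\Phi_j\big(E(V_{j-1}\mid\mathcal F_{i_j})\big),\qquad m\ge i_1\ge\dots\ge i_s=0.$$
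Each $\Phi_j$ is a deterministic Lipschitz map from a convex subset of a Hilbert space into the domain of the next map. The first domain is $[-1,1]$, and $\Phi_s$ is real-valued. The product of the Lipschitz constants is at most $L$.

**Lemma A.2.** *Let $v_1,\dots,v_t$ be $L$-chains, each with its own dates and maps. Let $g_1,\dots,g_t$ be independent standard Gaussian variables. For any finite family of pairs $(\mathbb F,y)$,*
$$E\max_{\mathbb F,y}\sum_{a=1}^tg_av_a(\mathbb F,y)\le L\sqrt{2t/\pi}.$$

*Proof.* Only finitely many vectors occur, so we may take the spaces to be finite-dimensional. Let $V_{a,j}$ be the variables of chain $a$. Let $c_{a,j}$ be the product of the Lipschitz constants of its maps after the $j$-th, and let $g_{a,j}$ be independent standard Gaussian vectors. For levels $\mathbf j=(j_1,\dots,j_t)$ and a date $i$, put
$$\Gamma(\mathbf j,i)=E\max_{\mathbb F,y,\omega}\sum_ac_{a,j_a}\big\langle g_{a,j_a},\,E(V_{a,j_a}\mid\mathcal F_i)(\omega)\big\rangle.$$
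The outer expectation is over the Gaussian vectors, and $\omega$ ranges over the points of $\mathbb F$. Neither of the following moves decreases $\Gamma$.

1. *Increase $i$ by one.* The conditional expectations at date $i$ are averages of those at date $i+1$, with the same weights for every chain. The expression being maximized is linear in them.
2. *Decrease $j_a$ by one, if the $j_a$-th date of chain $a$ is $i$.* The vector in the $a$-th term is then the image of $E(V_{a,j_a-1}\mid\mathcal F_i)(\omega)$ under a Lipschitz map. The move multiplies the coefficient by the Lipschitz constant of this map. Hence no increment variance decreases, and Theorem 2.1 applies.

Start at $i=0$ with every chain at its last level, where $\Gamma$ is the quantity to be bounded. Apply the second move whenever possible, and the first otherwise. We end at $i=m$ with all levels equal to 0. There,
$$\Gamma\le E\Big|\sum_ac_{a,0}\,g_{a,0}\Big|\le L\sqrt{2t/\pi}.\qquad\square$$

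Set $\tau=\eta/40$, $M=\lceil2(\kappa+1)/\tau\rceil$ and $L=(12M)^{\kappa+1}$.

**Lemma A.3.** *Each $u_{k,b}$ is uniformly within $\tau/2$ of an $L$-chain.*

*Proof.* Embed the laws on $[-3,3]$ affinely in $L^2[-3,3]$ by $G_\rho(\xi)=\rho((\xi,\infty))$. Write $\|\rho-\rho'\|$ for the resulting Cramér distance. Let $R$ split each mass between the two nearest multiples of $1/M$, preserving its mean. This distance and this rounding are also used together by Rowland et al. (2018).

The function $C_{R\rho}$ is the linear interpolation of $C_\rho$ at the multiples of $1/M$. Since $C_\rho(\xi)=\int_\xi^\infty G_\rho$, we have
$$\|C_{R\rho}-C_\rho\|_\infty\le\frac1M,\qquad\|C_\rho-C_{\rho'}\|_\infty\le\sqrt6\,\|\rho-\rho'\|,\qquad\|R\rho-R\rho'\|\le2\sqrt6\,M\,\|C_\rho-C_{\rho'}\|_\infty.\tag{A.3}$$

If $f$ is concave, then $T_f$ does not increase the Cramér distance. Indeed, $((G_\rho(\xi)-G_{\rho'}(\xi))^+)^2$ is twice the area of the set of pairs $v<v'$ with $r_{\rho'}(v)\le\xi<r_\rho(v')$. Integrating over $\xi$ and adding the symmetric term gives
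$$\|\rho-\rho'\|^2=2\iint_{v<v'}\Big[\big(r_\rho(v')-r_{\rho'}(v)\big)^++\big(r_{\rho'}(v')-r_\rho(v)\big)^+\Big]\,dv\,dv'.$$
The map $T_f$ adds the non-increasing function $f'$ to both $r_\rho$ and $r_{\rho'}$. This cannot increase the integrand.

In the recursion of Lemma A.1, replace $T_{f_j}$ by $RT_{f_j}$ when $j=\ell$ or when a kept bid matures at $t_j$. There are at most $\kappa+1$ replacements. By (A.2) and (A.3), the final value changes by at most $(\kappa+1)/M\le\tau/2$.

The support starts in $[-1,1]$. Its radius grows by at most the Lipschitz constant of $f_j$ under $T_{f_j}$, and by at most $1/M$ under $R$. As successive domains we can therefore take the laws on deterministic intervals inside $[-3,3]$.

By (A.2) and (A.3), the maps have the following Lipschitz constants:

- $2\sqrt6M$ for the first map, which sends $y$ to $RT_{f_\ell}\rho_\ell$;
- $12M$ for each of the at most $\kappa$ other rounded maps;
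- $1$ for each unrounded map;
- $\sqrt6$ for the last map, $\rho\mapsto c+U_\rho(s_0)$.

Their product is at most $L$. □

### A.3 Random panels

Regard each pair $(\mathbb F,y)$ as the function $(k,b)\mapsto u_{k,b}(\mathbb F,y)$. Suppose this class $\tau$-shatters $t$ points, with thresholds $r_a$. Let $v_a$ be the corresponding chains from Lemma A.3.

Among the $2^t$ pairs that realize the sign patterns, the one matching the signs of the $g_a$ gives
$$\sum_ag_a(v_a-r_a)\ge\frac\tau2\sum_a|g_a|.$$
Taking expectations and using Lemma A.2, we get $\tau t/2\le L\sqrt t$. Hence $t\le4L^2/\tau^2$.

For two panels $\sigma$ and $\sigma'$, define
$$D(\sigma,\sigma')=\sup_{\mathbb F,y}\frac1n\sum_{j=1}^n\big(u_{k_j}-u_{k'_j}\big)(\mathbb F,y)\in[-4,4].$$
Let $\nu^0$ be the law of a panel whose entries are drawn independently with probabilities $w_k/W$. If $\sigma$ and $\sigma'$ are independent with law $\nu^0$, exchanging $k_j$ and $k_j'$ preserves their joint law. We may thus multiply the $n$ terms by independent uniform signs without changing $E\,D(\sigma,\sigma')$.

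Fix $\sigma$ and $\sigma'$. Restrict $b$ to the points of $\mathcal B$ whose coordinates are multiples of $\tau/J$. By (A.1), this changes each $u_k$ by at most $\tau$. There remain at most $2n(1+J/\tau)^J$ relevant points $(k,b)$.

By Theorem 2.2, the vectors $(u_{k_j},u_{k'_j})_j$ can be approximated within $5\tau$ by $\mathcal N$ vectors with entries in $[-2,2]$, where
$$\ln\mathcal N=O\big(L^2\tau^{-2}(\ln n+J\ln(J/\tau))^2\big).$$
The standard bound on a maximum of sub-Gaussian variables gives
$$E\,D(\sigma,\sigma')\le10\tau+4\sqrt{2\ln\mathcal N/n}\le\eta/2.\tag{A.4}$$
The last inequality holds for $n=\lceil2/(\alpha\theta)\rceil^{\lceil C'(\kappa+1)\rceil}$, with $C'$ a large absolute constant, because $J$, $1/\tau$ and $M$ are bounded by fixed powers of $2/(\alpha\theta)$. For large $C'$ we also have $n\ge\max(J,\eta^{-2})$.

### A.4 A short list of panels

The *pattern* of $(\sigma,\sigma')$ records the non-empty slots of each of the $2n$ entries. It also records the order, with ties, of all their maturities and of the date $m$.

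The value $D(\sigma,\sigma')$ depends only on the pattern. Indeed, by (A.1) and Lemma A.1, a tree enters only through its $\sigma$-fields at these dates. Two pairs with the same pattern have an increasing bijection between their sets of dates. We can move the $\sigma$-fields along this bijection and keep the filtration constant in between.

Let $\mu(i)$ be the probability that a light stock, drawn with probabilities $w_k/W$, has a kept quote of maturity $i$. The total mass of $\mu$ is at most $J$. Put $\zeta=\eta/(32n^2J)$.

Divide $\{1,\dots,m-1\}$ from left to right into maximal intervals, each of which is a single date or has mass at most $\zeta$. Call these intervals and $\{m\}$ *blocks*. Two consecutive intervals have total mass above $\zeta$, so there are at most $2J/\zeta+2$ blocks.

The *cell* of a stock records its non-empty slots, the block of each maturity, and the order of its own maturities. There are at most $(J(2J/\zeta+3))^J$ cells. Hence a panel has one of $2^{n^{O(1)}}$ sequences of cells.

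We construct $\nu$ so that it agrees with $\nu^0$ on the law of the sequence of cells and on all marginals of one or two entries. Suppose this is done for the first $j-1$ entries. Append an independent $j$-th entry, which keeps the required agreement. Among the probabilities on the resulting support that satisfy the same linear constraints, calculate a vertex.

The support of this vertex is no larger than the number of constraints, which is at most $2^{n^{O(1)}}+n^2d^2$. The constraints have coefficients 0 and 1, and their right-hand sides are determined by $\nu^0$, so bit sizes do not accumulate. The $n$ steps take time $2^{n^{O(1)}}N^{O(1)}$.

Part 1 of the proposition holds because all weights are positive. For part 2, pairwise independence shows that $Z^\sigma(x)$ has mean $\sum_kw_kx_k$ and variance at most $1/n\le\eta^2$.

For part 3, let $\sigma'$ have law $\nu^0$, independently of $\sigma$. Call it a *collision* if two of the $2n$ entries have maturities in the same block of more than one date. This event is determined by the cells, so it has the same probability whether $\sigma$ has law $\nu$ or $\nu^0$. Under $\nu^0$, that probability is at most $2n^2J\zeta$.

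When there is no collision, the cells determine the pattern. Replacing $\nu^0$ by $\nu$ therefore changes $E\,D(\sigma,\sigma')$ by at most $16n^2J\zeta=\eta/2$. By (A.4), this expectation is at most $\eta$. Finally, $D(\sigma)\le W\,E\big(D(\sigma,\sigma')\mid\sigma\big)$, which proves part 3. □

## B Proof of Proposition 3.2

**Step 1: martingales for the members.** Fix a panel $\sigma$, and let $\mathbb F$ be the tree of walks of its Markov chain. By (a), $Z$ is a martingale.

For a member $j$, let $\tilde X_i^j=E(Y^j_m\mid\mathcal F_i)$. By (b) and the Markov property,
$$|\tilde X^j_s-Y^j_s|\le3nJh\le\theta\eta/2$$
at every panel date $s$, including 0.

If $\tilde X_0^j\ge s_0$, set $X^j=s_0\tilde X^j/\tilde X_0^j$. Otherwise define $X^j$ by $1-X^j=(1-s_0)(1-\tilde X^j)/(1-\tilde X^j_0)$. Since $s_0\in[\theta,1-\theta]$, this changes the process by at most $\eta/2$. Thus $X^j$ is a response within $\eta$ of $Y^j$ at the panel dates.

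Since $h\le\eta$, the constraints of (3.4) give
$$e_k(X^j)\le2\eta\ \text{ if member $j$ is stock $k$},\qquad\sum_\sigma\nu_\sigma E_\sigma|Z_m-Z^\sigma(X_m)|\le3\eta.\tag{B.1}$$

**Step 2: responses for all stocks.** For a heavy stock $k$, let $S^k$ be its martingale from Step 1. Put $H=Z_m-\sum_{k\text{ heavy}}w_kS_m^k$. For responses $S^k$ of the light stocks and $|y|\le1$, consider
$$E(yH)-\sum_{k\text{ light}}w_k\big(E(yS^k_m)-e_k(S^k)\big).\tag{B.2}$$

This expression is affine in $y$. It is a continuous convex function of the finite-dimensional vectors formed by $E(S_m^k\mid\mathcal F_m)$ and the $E\bar q(S^k)$. These vectors range over a bounded convex set, so the minimax theorem applies.

For fixed $y$, the infimum of (B.2) over the responses is
$$E(yH)-\sum_{k\text{ light}}w_ku_k\;\le\; E(yH)-\frac Wn\sum_{j=1}^nu_{k_j}+D(\sigma)\;\le\; E|Z_m-Z^\sigma(X_m)|+2\eta+D(\sigma).$$
The last inequality uses $u_{k_j}\ge E(yX_m^j)-2\eta$. Exchanging the infimum with the supremum over $y$, we obtain responses such that
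$$E\Big|H-\sum_{k\text{ light}}w_kE(S_m^k\mid\mathcal F_m)\Big|+\sum_{k\text{ light}}w_ke_k(S^k)\le E|Z_m-Z^\sigma(X_m)|+3\eta+D(\sigma).$$

Place these responses on one extension, conditionally independent given $\mathcal F_m$. The conditional variance of $\sum_{k\text{ light}}w_kS^k_m$ is at most $\sum_{k\text{ light}}w_k^2\le\eta^2$. Removing the conditional expectations therefore costs at most $\eta$.

Now mix the resulting models with probabilities $\nu_\sigma$, revealing $\sigma$ at date 1. Let $I=\sum_kw_kS^k$. The functions $e_k$ are convex under mixing. By (B.1) and part 3 of Proposition 3.1,
$$E|Z_m-I_m|+\sum_{k\text{ light}}w_ke_k(S^k)\le8\eta.$$
The heavy stocks satisfy $e_k(S^k)\le2\eta$.

**Step 3: calibrating every stock.** The light stocks with $e_k(S^k)>\alpha/4$ have total weight at most $32\eta/\alpha$. Each occurs in some panel, so by (B.1) it has a martingale law with $e_k\le2\eta$. Replace each of these stocks by an independent process with that law.

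All processes remain martingales in the enlarged filtration. With $I$ redefined accordingly,
$$e_k(S^k)\le\alpha/4\ \text{ for all }k,\qquad E|Z_m-I_m|\le40\eta/\alpha.\tag{B.3}$$

**Step 4: matching the index exactly.** Let $t=\alpha/8$, and let $B$ be the event $|Z_m-I_m|\le t\theta/2$. Our choice of $\eta$ gives $40\eta/\alpha\le t^2\theta^2/4$. Hence $\Pr(B^c)\le t\theta/2$.

Put $A_k=(S_m^k-I_m)1_B$. Since $ES_m^k=EI_m=s_0$, we have $|EA_k|\le\Pr(B^c)$. Define
$$\hat S_m^k=Z_m+(1-t)(A_k-EA_k),$$
and let $\hat S^k$ be the martingale with this terminal value. It starts at $s_0$. Since $\sum_kw_kA_k=0$ and $Z$ is a martingale, $\sum_kw_k\hat S_i^k=Z_i$ at every date.

We check that $\hat S_m^k\in[0,1]$. Outside $B$, it is within $t\theta/2$ of $Z_m\in[\theta,1-\theta]$. On $B$,
$$\hat S_m^k=\big(tZ_m+(1-t)S_m^k\big)+(1-t)(Z_m-I_m-EA_k).$$
The first term lies in $[t\theta,1-t\theta]$, and the second is at most $t\theta$ in absolute value.

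The same identity gives
$$E|\hat S_m^k-S_m^k|\le t+t\theta+\Pr(B^c)\le\alpha/4.$$
By Jensen's inequality, this bound holds at every date. Thus $e_k(\hat S^k)\le\alpha/2$ by (B.3), and every stock quote has expectation at most $\alpha$ by (3.3).

The law $P$ of $(\hat S^1,\dots,\hat S^d)$ is therefore a risk-neutral probability on $\Omega$. Its index is $Z$, which has the stated law and respects the index quotes by (c). Hence $P$ is $\alpha$-calibrated. □
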